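# A SUBSET CONSTRUCTION FOR WHAT COMPETENT AGENTS REVEAL: A SHORT PROOF OF THE RANDOM-WALK CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does it take to determine what a competent agent must reveal about a partially observed environment? Anonymous (2026) shows that the guaranteed information is exactly the *random-walk law*, the long-run law of observations and actions under uniformly random play. The hard direction, at positive loss, joins two models of equal law through a third. That model is built from two polytopes and made communicating by an ergodic decomposition. We give a short, self-contained proof of the whole characterization under the same hypotheses. Our third model is a subset construction: each hidden state is a set of original states together with an observation, and the transitions are found by repeated subtraction. Any closed communicating class of this model will do. In the other direction, one variance computation replaces the Poisson equation and its martingale.

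## 1 INTRODUCTION

> "mathematics is the art of giving the same name to different things"
> Henri Poincaré, *Science and Method* (1908)

An agent that does well on many goals discloses something about its environment. When states are visible, it discloses the transition probabilities (Richens et al., 2025). Cifuentes (2026, Section 4.2) asked what is disclosed when states are hidden and goals mention only observations and actions. Anonymous (2026), which we call the *source paper*, gave the following answer.

**Theorem A (Anonymous, 2026; informal).** *Among finite communicating models that have a competent policy, a quantity can be read from every competent policy if and only if it is a function of the random-walk law. For optimal policies this is true within every subclass of models. For a fixed relative loss below one half it is true on the class of all such models.*

Theorems 3.1 and 3.3 are the formal statements. Together they contain Theorem 3.1, Corollary 3.4 and Theorem 3.6 of the source paper. Appendix A covers the extension to countably many observations.

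The difficulty lies at positive loss, where two models of equal law may have no competent policy in common. One then needs a *bridge*, a finite communicating model that shares a competent policy with each of them. Three observations make a bridge easy to build.

First, we describe a hidden state by what happens *after* its emission. A mixture of states, labeled by an observation that all of them can emit, then serves directly as a new state. Second, finitely many mixtures suffice, because we may keep one arbitrary mixture for each support and obtain the rest by subtraction. Third, the construction need not keep track of the random-walk law. Once the bridge shares a competent policy with an endpoint, the other direction of the theorem says that its law is correct.

We keep three short arguments from the source paper and prove them again: its frequency goals, its conditioning on the first observation, and its averaging argument at zero loss. The only outside facts used for Theorem A are Chebyshev's inequality and the existence of a unique, positive stationary law for a finite irreducible chain. The source paper's finite-sample bounds and state-cap results are separate theorems, which we do not revisit.

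## 2 MODELS, GOALS, AND RESPONSES

Fix a finite observation set $\mathcal O$, a finite action set $\mathcal A$ of size $m\ge2$, an observation $o_*$, and a loss $0\le\delta<1/2$. A *model* $M$ has a finite set $S_M$ of hidden states, an emission law $\Omega(o\mid s)$, and a stochastic matrix $P_a$ for each action. In step $t$ the state $S_t$ emits $O_t$, the agent picks $A_t$, and $S_{t+1}$ is drawn from row $S_t$ of $P_{A_t}$. A state $s$ *can emit* $o$ if $\Omega(o\mid s)>0$, and $o$ is *possible* in $M$ if some state can emit it.

**The random-walk law.** The model *communicates* if $\overline P=m^{-1}\sum_aP_a$ is irreducible. Let $\eta_M>0$ then be the stationary row of $\overline P$. Put $D_o=\operatorname{diag}\Omega(o\mid\cdot)$ and $B_{oa}=m^{-1}D_oP_a$. For a word $c$ of observation–action pairs, let $B_c$ be the product of these matrices along $c$. The random-walk law is

$$J_M(c)=\eta_MB_c\mathbf 1,$$

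the probability of $c$ under independent uniform actions when $S_0\sim\eta_M$.

**Goals.** A *goal* is a finite disjunction of finite sequences of tests. Each test requires the present pair, the next pair, or the first matching pair from the present onward to lie in a given subset of $\mathcal O\times\mathcal A$ (Cifuentes, 2026, Definition 2; Anonymous, 2026, Section 2). We use three immediate properties of this language.

- **(G1)** Every successful run has a finite prefix all of whose continuations succeed.
- **(G2)** For each goal $g$ and observation $o$, the event "$O_0=o$ and $g$ succeeds" is a goal $g[o]$. One puts a test of the present pair in front of each disjunct.
- **(G3)** Every nonempty event determined by finitely many initial pairs is a goal. One lists its cases.

**Competence.** A *strategy* $\sigma$ assigns an action distribution to each history $o_0a_0\cdots a_{t-1}o_t$. Let $V^\sigma_{M,s}(g)$ be its probability of achieving $g$ from $S_0=s$. A *policy* $\pi$ supplies a strategy $\pi_g$ for every goal. It is *competent*, written $\pi\in\mathcal C_\delta(M)$, if

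$$V^{\pi_g}_{M,s}(g)\ \ge\ (1-\delta)\,V^\sigma_{M,s}(g)\qquad\text{for all }s,\ g,\ \sigma. \tag{1}$$

The *admissible class* $\mathcal K_\delta$ consists of all communicating models in which $o_*$ is possible and $\mathcal C_\delta(M)\neq\varnothing$. A function $F$ on a class of models is *recoverable* if a single map $D$ satisfies $D(\pi)=F(M)$ for all $M$ in the class and all $\pi\in\mathcal C_\delta(M)$.

**Responses.** Put $T_{ao}=P_aD_o$. For a word $v=a_0o_1\cdots a_{t-1}o_t$, let $T_v$ be the product along $v$. The *response* of a state $s$ is the function

$$p_s(v)=(T_v\mathbf 1)(s),\qquad p_s(\varnothing)=1.$$

It gives the probability of observing $o_1,\dots,o_t$ from $S_0=s$ when the actions of $v$ are prescribed. It does not involve $O_0$.

From $s$, a run of $\sigma$ begins with the word $ova$ with probability

$$\Omega(o\mid s)\;p_s(v)\;\sigma[ova], \tag{2}$$

where $\sigma[ova]\in[0,1]$ is the product of the probabilities that $\sigma$ gives to the actions along that word. Uniform actions give in particular

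$$\sum_s\eta_M(s)\,\Omega(o\mid s)\,p_s(v)=m^{t+1}J_M(ova). \tag{3}$$

By (G1), each successful run has a shortest nonempty prefix of pairs that guarantees success. Let $\mathcal W_g$ be the set of these prefixes. Summing (2) over $\mathcal W_g$ gives

$$V^\sigma_{M,s}(g)=\sum_o\Omega(o\mid s)\,U^\sigma_{g,o}(p_s),\qquad U^\sigma_{g,o}(p)=\sum_{v,a\,:\ ova\in\mathcal W_g}\sigma[ova]\,p(v). \tag{4}$$

The functional $U^\sigma_{g,o}$ preserves nonnegative linear combinations and does not depend on the model. It depends on $\sigma$ only at histories that begin with $o$.

## 3 THE INFORMATION IN COMPETENT BEHAVIOR

Both theorems of this section read the law from a policy in the same way. They differ in how they show that nothing else can be read.

### 3.1 ZERO LOSS

**Theorem 3.1 (Characterization at zero loss).** *Let $\delta=0$. For $M,N\in\mathcal K_0$,*

$$J_M=J_N\iff\mathcal C_0(M)=\mathcal C_0(N)\iff\mathcal C_0(M)\cap\mathcal C_0(N)\ne\varnothing.$$

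*On every subclass of $\mathcal K_0$, the recoverable functions are exactly the functions of $J$.*

The next lemma holds for every $\delta<1/2$. Section 4 proves it without using the present section.

**Lemma 3.2 (First actions determine the law).** *For each observation $o$ there is a map $\mathsf J_o$ on policies such that $\mathsf J_o(\pi)=J_M$ whenever $M$ communicates, $o$ is possible in $M$, and $\pi\in\mathcal C_\delta(M)$.*

Thus every function of $J$ is recoverable. Moreover, two communicating models have the same law if they share a possible observation and a competent policy.

*Proof of Theorem 3.1.* Suppose $J_M=J_N$, and take $\pi\in\mathcal C_0(M)$ and $\tau\in\mathcal C_0(N)$. Fix a goal $g$ and write $\overline V_M(\sigma)=\sum_s\eta_M(s)V^\sigma_{M,s}(g)$. By (3) and (4), this average depends on the model only through its law. Hence

$$\overline V_N(\pi_g)=\overline V_M(\pi_g)\ \ge\ \overline V_M(\tau_g)=\overline V_N(\tau_g).$$

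The strategy $\tau_g$ is optimal at each state of $N$, and $\eta_N>0$, so $\pi_g$ is also optimal at each state of $N$. Thus $\mathcal C_0(M)\subseteq\mathcal C_0(N)$, and symmetry gives equality. Equal nonempty sets intersect, and a shared policy gives $J_M=J_N$ by Lemma 3.2.

If $D$ recovers $F$ on a subclass and two of its models have equal laws, a shared policy $\pi$ gives $F(M)=D(\pi)=F(N)$. So $F$ is a function of $J$. The converse is Lemma 3.2. $\square$

### 3.2 POSITIVE LOSS AND THE SUBSET CONSTRUCTION

**Theorem 3.3 (Characterization at every loss below one half).** *Models $M,N\in\mathcal K_\delta$ satisfy $J_M=J_N$ if and only if some $R\in\mathcal K_\delta$ has*

$$\mathcal C_\delta(M)\cap\mathcal C_\delta(R)\ne\varnothing\quad\text{and}\quad\mathcal C_\delta(R)\cap\mathcal C_\delta(N)\ne\varnothing.$$

*On $\mathcal K_\delta$, the recoverable functions are exactly the functions of $J$.*

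Say that $M$ *covers* a model $R$ if, whenever a state $r$ of $R$ can emit $o$,

$$p_r\in\operatorname{conv}\{p_s:\ s\in S_M\text{ can emit }o\}.$$

Every model covers itself. If $M$ covers $R$, each observation possible in $R$ is possible in $M$.

**Lemma 3.4 (Covering transfers competence).** *If $\mathcal C_\delta(M)\neq\varnothing$, then one policy is competent in all models covered by $M$.*

*Proof.* Take $\pi\in\mathcal C_\delta(M)$. Let $\pi'_g$ follow $\pi_{g[o]}$ on histories that begin with $o$. Every strategy satisfies $V^\sigma_{M,s}(g[o])=\Omega(o\mid s)U^\sigma_{g,o}(p_s)$. So (1), applied to $g[o]$, gives

$$U^{\pi'_g}_{g,o}(p)\ \ge\ (1-\delta)\,U^\sigma_{g,o}(p)\qquad\text{for all }\sigma$$

when $p$ is the response of a state of $M$ that can emit $o$. The inequality is linear in $p$. It therefore holds for $p=p_r$ whenever a state $r$ of a covered model $R$ can emit $o$. Multiplying by $\Omega_R(o\mid r)$ and summing over $o$ gives $\pi'\in\mathcal C_\delta(R)$, by (4). $\square$

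It remains to find a model covered by both endpoints. Let $M,N$ communicate and have equal laws. Place them side by side on $S=S_M\sqcup S_N$, so that each $T_{ao}$ is block diagonal. Call a nonnegative row $x\in\mathbb R^S$ *balanced* if

$$\sum_{s\in S_M}x(s)\,p_s=\sum_{s\in S_N}x(s)\,p_s. \tag{5}$$

Write $p_x$ for this common function. The *mass* $p_x(\varnothing)$ is the total weight of $x$ on either side, and it is positive unless $x=0$.

Summing (3) over $o$ shows that $(\eta_M,\eta_N)$ is balanced. If $x$ is balanced, evaluating (5) at words $aov$ shows that $xT_{ao}$ is balanced, with

$$p_{xT_{ao}}(v)=p_x(aov). \tag{6}$$

For each nonempty subset of $S$ that is the support of a balanced row, choose any one balanced row of mass one with that support. Let $X$ be the finite, nonempty set of chosen rows.

**Lemma 3.5 (One row per support suffices).** *Every balanced row is a nonnegative combination of rows in $X$.*

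*Proof.* The zero row is the empty combination. Given a balanced $z\ne0$, take the row $x\in X$ with the same support, and subtract from $z$ the largest multiple of $x$ that leaves it nonnegative. The remainder satisfies the linear equation (5) and has strictly smaller support. Induct on the size of the support. $\square$

**Proposition 3.6 (The subset construction).** *Two communicating models with equal laws both cover some communicating model $R$. It has deterministic emissions and at most $|\mathcal O|\,2^{|S_M|+|S_N|}$ states.*

*Proof.* For each $x\in X$, action $a$ and observation $o$, Lemma 3.5 gives nonnegative coefficients with

$$xT_{ao}=\sum_{y\in X}\lambda_a(x;y,o)\,y. \tag{7}$$

By (6),

$$p_x(aov)=\sum_{y\in X}\lambda_a(x;y,o)\,p_y(v). \tag{8}$$

Take as states the pairs $(x,o)\in X\times\mathcal O$ such that every state in the support of $x$ can emit $o$. The state $(x,o)$ emits $o$, and action $a$ moves it to $(y,o')$ with probability $\lambda_a(x;y,o')$.

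This defines a model. For each $x\in X$ and $a$, the coefficients sum to $\sum_{o'}p_x(ao')=1$, by (8) with $v=\varnothing$. The row $xT_{ao'}=xP_aD_{o'}$ vanishes at states that cannot emit $o'$, so by (7) every pair $(y,o')$ with a positive coefficient is a state. In particular, states exist.

The responses of this model equal one at $\varnothing$ and satisfy

$$p_{(x,o)}(ao'v)=\sum_{y\,:\ \lambda_a(x;y,o')>0}\lambda_a(x;y,o')\,p_{(y,o')}(v).$$

This is the recursion (8), so $p_{(x,o)}=p_x$ by induction on word length. Each side of (5) writes $p_x$ as a convex combination of responses of states that can emit $o$. Hence $M$ and $N$ both cover the model.

Finally, let $R$ be its restriction to a minimal nonempty set of states closed under all actions. Emissions and responses are unchanged. The states reachable from any state of $R$ form a closed set, so minimality makes $R$ communicate. $\square$

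*Proof of Theorem 3.3.* Suppose $J_M=J_N$ and take $R$ from Proposition 3.6. Lemma 3.4 gives a policy $\pi$ competent in $M$ and $R$, and a policy $\tau$ competent in $N$ and $R$. Any observation possible in $R$ is possible in $M$, so Lemma 3.2 gives $J_R=J_M$. This law gives positive probability to $o_*$, which is therefore possible in $R$. Thus $R\in\mathcal K_\delta$. Conversely, for any $R$ as in the statement, Lemma 3.2 gives $J_M=J_R=J_N$.

If $D$ recovers $F$ on $\mathcal K_\delta$ and $J_M=J_N$, then

$$F(M)=D(\pi)=F(R)=D(\tau)=F(N).$$

So $F$ is a function of $J$. The converse is Lemma 3.2. $\square$

## 4 READING THE RANDOM-WALK LAW FROM FIRST ACTIONS

We prove Lemma 3.2 by letting the first action bet on a frequency. Fix a communicating model $M$ and a word $c$ of $d\ge1$ pairs. Let $I_t$ indicate that $c$ occurs starting at time $t$, and put $Z_n=n^{-1}\sum_{t=1}^nI_t$.

**Lemma 4.1 (Frequencies converge).** *Under uniform actions, $Z_n\to J_M(c)$ in probability, given any values of $S_0$ and $A_0$.*

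*Proof.* First let $S_0\sim\eta_M$. The sequence $(I_t)$ is stationary, with

$$\mathbb E I_t=J_M(c),\qquad \mathbb E\,I_tI_{t+d+k}=\eta_MB_c\overline P^{\,k}B_c\mathbf 1\quad(k\ge0).$$

The averages $j^{-1}\sum_{k<j}\overline P^{\,k}$ tend to $\mathbf 1\eta_M$, since each row of any limit point is a stationary law. The second expectation therefore tends to $J_M(c)^2$ on average over $k$. So the covariances $\gamma_k$ at lag $k$ satisfy $\sum_{|k|\le j}\gamma_k=o(j)$, and

$$\operatorname{Var}Z_n=\frac1{n^2}\sum_{j=0}^{n-1}\ \sum_{|k|\le j}\gamma_k\longrightarrow0.$$

Chebyshev's inequality gives convergence in probability. This survives conditioning on $\{S_0=s,A_0=a\}$, which has probability $\eta_M(s)/m>0$. $\square$

*Proof of Lemma 3.2.* Fix an action $a_+$. For a real number $q$ and a word $w\in\mathcal A^{n+d-1}$, let $g_w$ be the goal, given by (G3), that requires

$$O_0=o,\qquad A_1\cdots A_{n+d-1}=w,\qquad\big(A_0=a_+\iff Z_n>q\big).$$

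Let $\rho_n(q)$ be the average of $\pi_{g_w}(a_+\mid o)$ over all $w$. We claim that

$$\liminf_n\rho_n(q)\ge1-\delta\ \ \text{ if }q<J_M(c),\qquad\limsup_n\rho_n(q)\le\delta\ \ \text{ if }q>J_M(c). \tag{9}$$

Since $\delta<1/2$, the lemma then follows with

$$\mathsf J_o(\pi)(c)=\sup\{q:\ \liminf_n\rho_n(q)>1/2\}.$$

To prove (9), fix $q\ne J_M(c)$ and a start $s$ that can emit $o$. If $q<J_M(c)$, call $a_+$ the *right* first action. Otherwise call all the other actions right. Call a run *misleading* if exactly one of $Z_n$ and $J_M(c)$ exceeds $q$. Put

$$e(w)=\sum_{a\in\mathcal A}\mathbb P(\text{the run from }s\text{ with prescribed actions }aw\text{ is misleading}).$$

By Lemma 4.1, the average of $e(w)$ over $w$ tends to zero.

The strategy that plays a right action and then $w$ achieves $g_w$ with probability at least $\Omega(o\mid s)(1-e(w))$. Now let $\theta(w)$ be the probability that $\pi_{g_w}$ answers $o$ with a right action. A successful run begins with $o$, and it either takes a right first action or follows $w$ and is misleading. Bounding the strategy factor in (2) by one in the second case gives

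$$V^{\pi_{g_w}}_{M,s}(g_w)\le\Omega(o\mid s)\big(\theta(w)+e(w)\big).$$

Competence therefore yields

$$\theta(w)+e(w)\ \ge\ (1-\delta)\big(1-e(w)\big). \tag{10}$$

The average of $\theta(w)$ is $\rho_n(q)$ if $q<J_M(c)$, and $1-\rho_n(q)$ otherwise. Averaging (10) proves (9). $\square$

This completes the proof of Theorem A. Appendix B deduces from (9) that sampled first actions also recover the law.

## 5 ILLUSTRATING THE CONSTRUCTION

Appendix C.2 of the source paper gives two models with equal laws and, at a suitable loss, no common competent policy. Each has four states $(i,\pm)$ with $i\in\{0,1\}$, and $(i,\pm)$ emits $i$. Every step draws a fresh fair sign. In $M$, action $\mathsf a$ makes the next observation $1$ with probability $\alpha$ or $1-\alpha$ according to the current sign, where $0<\alpha<1/2$. Action $\mathsf b$ makes the next observation fair. In $N$ the two actions are exchanged.

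Each action is fair in one of the models, so a balanced row $x$ of mass one has $p_x(ao)=1/2$ for all $a,o$. This forces equal weight on the two signs within each model. It also gives $xT_{ao}=\tfrac12y_o$, where $y_o$ puts weight $1/2$ on each of the four states of $S$ that emit $o$. The row $y_o$ is the only balanced row of mass one with that support, so it lies in $X$.

The construction thus has the single closed communicating class $\{(y_0,0),(y_1,1)\}$, on which both actions toss a fair coin. This is the bridge that the source paper supplies by hand for this pair.

## 6 RELATED WORK AND CONCLUSION

**The earlier proof.** The characterization and the idea of a bridge are due to Anonymous (2026), whose proof is the only earlier one we know of the full statement. Table 1 lists the steps that we replace.

Table 1: **The steps that change.** Lemma numbers in the middle column refer to the source paper.

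| Step | Anonymous (2026) | This paper |
|---|---|---|
| Finding finitely many generators | Finite-dimensional reduction and Minkowski–Weyl (Lemma 3.7) | One row per support |
| Turning generators into states | A second polytope of successor tuples, then state splitting (Lemma 3.7) | Attaching an observation |
| Making the bridge communicate | A Cesàro limit, its decomposition over closed classes, and concentration in each class (Lemma C.2) | Any minimal closed set |
| Convergence of frequencies | A window chain, its Poisson equation, and a martingale (Lemma B.1) | One variance computation |

The second polytope arises there because predictions include the current observation, so the future of a mixture depends on what it emits. Proposition G.5 of that paper avoids the splitting when the endpoints have deterministic emissions. Responses avoid it for all emissions.

Our policy $\pi'$ is that of its Lemma C.1. Our goals $g_w$ and inequality (10) follow its Lemmas 3.3 and 4.2, and our proof of Theorem 3.1 condenses its zero-loss argument. Its Lemma B.1 also gives a rate, which its finite-sample bounds use and Theorem A does not need.

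**Information in behavior.** Goals whose first action bets on a count come from Richens et al. (2025). Cifuentes (2026) extends them to randomized policies at loss below one half. Goyal & Yadav (2026) use frequency goals with prescribed actions to recover the stationary observable law from deterministic agents. They measure competence from one initial law, and their compatibility theorem concerns first actions under positive emissions, so it does not give Theorem 3.3.

**Common realizations.** Building a finite Markov realization from a finitely generated invariant cone goes back to Dharmadhikari (1963) and Heller (1965). Joining two equivalent weighted automata through pairs of vectors with equal behavior appears in Béal et al. (2006) and Ésik & Maletti (2010). The closest precedent for our balanced rows is Sokolova & Woracek (2018, Theorem 3.3), who treat nonnegative real weights and obtain finite generation from convex geometry. The subtraction in Lemma 3.5 is the classical step behind decompositions into elementary vectors (Rockafellar, 1969; Müller & Regensburger, 2015). Keeping one vector for every support spares us any discussion of minimality or extremality.

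Our contribution is to apply these ideas to responses, where competence passes through a single linear inequality, and to let the shared policy certify the law of the bridge. The positive-loss converse then reduces to an induction on supports and an induction on words.

## AI DISCLOSURE

This paper was written by an AI system. Its proofs have not been checked in a proof assistant.

## A COUNTABLE OBSERVATIONS

**Corollary A.1 (Countable alphabets).** *Theorems 3.1 and 3.3 hold when $\mathcal O$ is countable.*

*Proof.* All sums over observations and words have nonnegative terms, so they may still be rearranged. Each event $g_w$ distinguishes only the finitely many observations $o$ and those in $c$, so it is still a goal. The only other use of finiteness was to count the states $(x,o)$ in Proposition 3.6. We replace them by the standard conversion of edges into states.

Keep $X$ and $\lambda$, and put $\Lambda_a(x;y)=\sum_o\lambda_a(x;y,o)$. Take as states the finitely many triples $(x,a,y)$ with $\Lambda_a(x;y)>0$. Such a state emits $o$ with probability $\lambda_a(x;y,o)/\Lambda_a(x;y)$. Action $b$ moves it to $(y,b,z)$ with probability $\Lambda_b(y;z)$.

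The probability of making this move and then emitting $o'$ is $\lambda_b(y;z,o')$. By (8) and induction, the response of $(x,a,y)$ is $p_y$. If this state can emit $o$, then by (7) so can every state in the support of $y$. Both endpoints therefore cover the model, and we restrict to a minimal closed set as before. $\square$

## B RECOVERY FROM SAMPLED ACTIONS

The following is the first assertion of Theorem 4.1 in the source paper. It is not needed for Theorem A. We use that paper's bisection scheme and show that its convergence requires no rate in Lemma 4.1.

**Corollary B.1 (Sampled first actions suffice).** *Let $M$ communicate, and fix an initial law under which $O_0=o_*$ has positive probability. Take $o=o_*$ in the goals $g_w$. Suppose that for each $(c,n,q)$, the success probability of $\pi$ on $g_w$, averaged over $w$, is at least $1-\delta$ times the averaged optimum. Then independent samples of first actions at $o_*$, finitely many per stage, give estimates that converge almost surely to $J_M(c)$ for every $c$.*

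*Proof.* In the proof of (9), replace $\Omega(o\mid s)$ by $\mathbb P(O_0=o_*)$, and define $e(w)$ from the law of $S_0$ given $O_0=o_*$. The two bounds on success probabilities are unchanged. The hypothesis gives the average of (10) over $w$, so (9) holds.

Enumerate the words $c$. At stage $n$, run $n$ rounds of bisection on $[0,1]$ for each of the first $n$ words. At a midpoint $q$, draw $n^2$ independent uniform words $w$ and sample one first action for each $g_w$. Keep the closed upper half if $a_+$ has a strict majority, and the closed lower half otherwise. Output the final midpoint.

Fix $c$ and a dyadic $q\ne J_M(c)$. By (9) and Chebyshev's inequality, the probability that stage $n$ tests $q$ and chooses the wrong side is $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely each such pair $(c,q)$ is misjudged at only finitely many stages.

The first $k$ rounds can test only finitely many dyadics, and either choice is safe at $q=J_M(c)$. So at all sufficiently late stages, the interval left after $k$ rounds contains $J_M(c)$. The output lies in this interval, so its error is at most $2^{-k}$. Since $k$ is arbitrary, the estimates converge. $\square$
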